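\documentclass[11pt,oneside]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bF}{\mathbf F}
\newcommand{\bO}{\mathbf O}
\newcommand{\bx}{\mathbf x}
\newcommand{\bw}{\mathbf w}
\newcommand{\bs}{\mathbf s}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\br}{\mathbf r}
\newcommand{\bz}{\mathbf z}
\newcommand{\cD}{\mathcal D}
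\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\RC}{\mathcal R_{\mathbf C}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Asymptotic errors for convex penalized linear regression\\ by averaging message-passing iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gerbelot, Abbara and Krzakala on least squares with a separable convex penalty and a rotationally invariant data matrix: a replica formula describes the limiting error and the empirical law of the estimator. Existing proofs import the state evolution theorem for vector approximate message-passing (VAMP) and then show that the algorithm converges. We import no such theorem and do not study convergence. The iterates are asymptotically Gaussian because of an orthogonal decomposition of the subspace they explore. Their residuals telescope, so that averaging identifies the estimator for every strongly convex penalty. A dimension count and the Cauchy--Schwarz inequality then remove strong convexity. This also proves the distributional statement which these authors left as a conjecture.
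\end{abstract}

\section{Introduction}

A vector $\bx_0\in\R^N$ is observed through $\mathbf y=\bF\bx_0+\bw\in\R^M$, where $\bw$ has independent $\mathcal N(0,\Delta_0)$ entries. It is estimated by
\begin{equation}\label{problem}
\bx^*\in\argmin_{\bx\in\R^N}\Big\{\frac12\norm{\mathbf y-\bF\bx}_2^2+\sum_{i=1}^Nf(x_i)\Big\},
\end{equation}
where $f:\R\to\R\cup\{+\infty\}$ is proper, closed and convex. The question is to find the limit of $\frac1N\norm{\bx^*-\bx_0}_2^2$ when $N\to\infty$ at fixed $\alpha=M/N$.

Bayati and Montanari \cite{BM} answered it for the LASSO with a Gaussian matrix. Gerbelot, Abbara and Krzakala \cite[Theorem 1]{GAK} gave the answer for a general $f$ and a rotationally invariant $\bF$, in agreement with replica computations such as \cite{VKC}. Our purpose is to derive their theorem from textbook facts about convex functions and Gaussian vectors.

\subsection{Main contributions}
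\begin{itemize}
\item We replace the convergence analysis of VAMP by a telescoping sum. No contraction estimate is needed, and the correlation between two iterates is never computed.
\item Consequently, only the law of one iterate at a time matters. We obtain it in a few lines, without a state evolution theorem and without any smoothness of $f$.
\item We treat penalties that are not strongly convex directly, with no added ridge term and no analytic continuation. The result applies to every minimizer and includes the limiting law conjectured in \cite{GAK}.
\end{itemize}

\subsection{Related works}

\paragraph{Proofs of the replica formula ---}
The argument of \cite{GAK} smooths $f$, adds a ridge term $\frac{\lambda_2}2x^2$, and shows that an oracle version of VAMP contracts for large $\lambda_2$. It then applies the state evolution theorem of \cite{RSF} and continues analytically in $\lambda_2$. Li and Sur \cite{LS} point out that this presupposes the existence and the exchange of certain limits; see also the assumptions of \cite{GAK2}. They give a complete proof under further conditions on the penalty, by extending state evolution and showing that the iterates form a Cauchy sequence. Building on this, Tan, Yang and Rush \cite{TYR} cover general convex penalties for every $\lambda_2>0$, when $\bF$ has bounded operator norm. They also treat $\lambda_2=0$ for a particular optimal penalty. These are the works closest to ours. We know of no earlier complete proof for general $f$ with $\lambda_2=0$.

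\paragraph{Message-passing and conditioning ---}
Our iteration is the oracle-VAMP of \cite{GAK}, written in error coordinates as in \cite{RSF}. That orthogonality is what makes such iterates Gaussian is the principle of orthogonal AMP \cite{MP,Tak}. Revealing a random matrix along an iteration goes back to Bolthausen \cite{Bol}. We use this idea in the form given by Lu \cite{Lu}; see also \cite{CLO}.

\paragraph{Ideas from convex analysis ---}
Averaging the iterates of a splitting method is classical in optimization; see \cite{CSYZZ} for the Peaceman--Rachford method. Our treatment of flat directions by a random subspace estimate follows the idea of \cite{BM}. Our last step is modelled on the auxiliary problem in Gordon's inequality \cite{Gor}, although it involves no Gaussian comparison. To show that fixed points exist, we adapt the Hilbert space method of \cite{MRSY,BK}.

\section{Main Results}

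We work in the setting of \cite{GAK}. Write $\bF=\mathbf U\mathbf D\bO$ for the singular value decomposition, with $\bO$ Haar distributed on the orthogonal group. The matrix $\bO$, the noise $\bw$ and the triple $(\mathbf U,\mathbf D,\bx_0)$ are independent, and we condition on this triple throughout. Let $\bs\in\R^N$ list the singular values, padded with zeros if $M<N$.

We assume that the empirical laws of $\bx_0$ and $\bs$ converge with second order moments, that is, in the Wasserstein distance $\cW_2$, to the laws of variables $X_0$ and $S$. The variable $S$ is bounded and not almost surely zero. We take $\Delta_0>0$ until Section~\ref{sec:noiseless}. The variables $X_0$, $S$, $W\sim\mathcal N(0,\Delta_0)$ and $Z\sim\mathcal N(0,1)$ are independent.

\subsection{Main theorem}

The R-transform of the limiting spectrum of $\mathbf C=\bF^\top\bF$ is defined by
\begin{equation}\label{rtransform}
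\RC(-V)=\frac1V-b\qquad\text{where}\quad V=\E\,\frac1{S^2+b},\quad b>-\min\supp S^2 .
\end{equation}
To a pair $(E,V)$ associate
\[
a=\RC(-V),\qquad \tau=\frac{(E-\Delta_0V)\,\RC'(-V)+\Delta_0\,a}{a^2},\qquad Y=X_0+\sqrt\tau\,Z,
\]
and $\eta(r)=\prox_{f/a}(r)=\argmin_x\{f(x)+\frac a2(x-r)^2\}$. The pair is a \emph{fixed point} if these objects are defined and satisfy the replica equations
\begin{equation}\label{replica}
V=\frac1a\,\E\,\eta'(Y),\qquad E=\E\,(\eta(Y)-X_0)^2 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $f$ be proper, closed and convex, and let $(E,V)$ be a fixed point. If $f$ is affine, assume also that $\liminf_N\min_is_i>0$. Then, almost surely, problem \eqref{problem} has minimizers for all large $N$, and for any choice of them:
\begin{enumerate}
\item[(a)] $\frac1N\norm{\bx^*-\bx_0}_2^2\to E$;
\item[(b)] the empirical law of the pairs $(x_{0,i},x_i^*)$ converges in $\cW_2$ to the law of $(X_0,\eta(Y))$.
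\end{enumerate}
If $f(x)\to\infty$ as $|x|\to\infty$, or if $\liminf_N\min_is_i>0$, then also $\frac1N\E\norm{\bx^*-\bx_0}_2^2\to E$.
\end{theorem}

The statement in \cite{GAK} takes the fixed point as given. The following complement, which is not used in the proof of Theorem~\ref{thm:main}, provides one. It is proved in Appendix~\ref{app:existence}.

\begin{theorem}\label{thm:existence}
If $f$ has exactly one minimizer and is finite at more than one point, then a fixed point exists.
\end{theorem}

\subsection{Applications and scope}

Both theorems apply to the LASSO and to the elastic net. They also apply to $f+\frac{\lambda_2}2x^2$ for every $f$ and every $\lambda_2>0$, leaving aside the trivial case where $f$ is finite at a single point. So the second assertion of \cite[Theorem 1]{GAK}, which is (b) for $\lambda_2$ above a threshold, holds with threshold zero. Part (b) for $f$ itself completes the conjecture made there.

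The provisos in Theorem~\ref{thm:main} are left implicit in \cite{GAK}, and they cannot simply be dropped.
\begin{itemize}
\item For $f=0$ and $\alpha<1$ there is no fixed point, and the error depends on the minimizer.
\item For $f=0$ and $\bs=(1,\dots,1,N^{-1})$ the equations give $E=\Delta_0$, whereas the error diverges. This explains the condition for affine $f$.
\item Let $f$ be the indicator of $[0,\infty)$ and let $M<N$. With positive probability $\ker\bF$ contains a positive vector, and the minimizers then form an unbounded set. The mean error thus has no definite value. For general $f$ the result has to be read almost surely, as announced in the introduction of \cite{GAK}.
\end{itemize}

\subsection{Sketch of Proof}

We run oracle-VAMP for a fixed number $T$ of steps. (i) This reveals $\bO$ on a subspace $\cE=\cP\oplus\bO^\top\cQ$, where all vectors of $\cP$ and $\cQ$ look Gaussian. The replica equations force the iterates to stay close to $\cP$ and $\cQ$. (ii) We expand the cost around each iterate and average. The linear terms telescope, which finishes the proof for strongly convex $f$. (iii) For general $f$, a dimension count shows that minimizers are close to $\cE$. We then use the same expansion around the two components of the minimizer, where the linear terms are nonnegative.

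\section{Oracle vector approximate message-passing}

From now on $\ip{\bx}{\bz}=\frac1N\sum_ix_iz_i$ and $\norm{\bx}^2=\ip\bx\bx$. Unit vectors and distances refer to this norm. Products of vectors and scalar functions act entrywise. The standard facts we use are listed in Appendix~\ref{app:facts}.

An event has \emph{overwhelming probability} if the probability of its complement decays faster than any power of $N$. We write $o(1)$ for a quantity that is bounded, with overwhelming probability and uniformly in the vectors under discussion, by a deterministic sequence tending to zero as $N\to\infty$ at fixed $T$. Constants $C$ do not depend on $N$, on $T$, or on the small parameters $\eps,\delta$ below.

\paragraph{Error coordinates ---}
Replace $\bw$ by $\mathbf U^\top\bw$, truncated or completed by independent $\mathcal N(0,\Delta_0)$ entries so as to have length $N$. In the variable $\bd=\bx-\bx_0$, problem \eqref{problem} is the minimization of
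\[
\cL(\bd)=\cL_1(\bd)+\cL_2(\bO\bd),\qquad \cL_1(\bd)=\frac1N\sum_if(x_{0,i}+d_i),\qquad \cL_2(\bz)=\frac12\norm{\bs\bz-\bw}^2 .
\]
Let $b$ correspond to $V$ through \eqref{rtransform}, so that $a+b=1/V$. Define
\begin{align*}
h(p)&=\eta\Big(x_0+\frac p{aV}\Big)-x_0, & \phi(p)&=h(p)-p, & u(p)&=bp-a\phi(p),\\
k(q)&=\frac{sw+q/V}{s^2+b}, & \psi(q)&=k(q)-q, & v(q)&=aq-b\psi(q).
\end{align*}
Here $(x_0,s,w)$ stands for $(\bx_0,\bs,\bw)$ when the argument is a vector, and for $(X_0,S,W)$ when it is a scalar random variable. Since $u(p)=p/V-ah(p)$ and $v(q)=q/V-bk(q)$, we have
\begin{equation}\label{gradients}
u(p)\in\partial f(x_0+h(p)),\qquad v(q)=s\,(sk(q)-w).
\end{equation}
The replica equations amount to four moment identities.

\begin{lemma}\label{lem:moments}
At a fixed point, put $\sigma=aV\sqrt\tau$. Then $E=\sigma^2+\rho^2$ for some $\rho\ge0$, and
\begin{equation}\label{moments}
\E[Z\phi(\sigma Z)]=\E[Z\psi(\rho Z)]=0,\qquad \E\,\phi(\sigma Z)^2=\rho^2,\qquad \E\,\psi(\rho Z)^2=\sigma^2 .
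\end{equation}
Moreover $a>0$, $\sigma>0$ and $b\ge0$, with $b=0$ exactly when $f$ is affine. Conversely, if $b,\sigma>0$ and $\rho\ge0$ satisfy \eqref{moments}, then $(\sigma^2+\rho^2,V)$ is a fixed point.
\end{lemma}

\emph{Proof.} This is a direct computation; see Appendix~\ref{app:moments}.

\medskip
The identities \eqref{moments} are the stationary state evolution equations of VAMP. In the notation of \cite{GAK}, $(A_1,A_2,\tau_1,\tau_2)=(a,b,\tau,\rho^2/(bV)^2)$.

\paragraph{The iteration and the subspace it explores ---}
With $\mathbf 1=(1,\dots,1)$, oracle-VAMP reads
\begin{equation}\label{vamp}
\bp_1=\sigma\,\bO^\top\mathbf 1,\qquad \bq_t=\bO\,\phi(\bp_t),\qquad \bp_{t+1}=\bO^\top\psi(\bq_t).
\end{equation}

\begin{lemma}\label{lem:reveal}
Fix $T$. One can sample $\bO$ together with subspaces $\cP,\cQ\subset\R^N$ of dimension $T+1$ so that the following holds.
\begin{enumerate}
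\item[(i)] $\bp_1\in\cP$ and $\cP\perp\bO^\top\cQ$. The space $\cE=\cP\oplus\bO^\top\cQ$ contains $\bp_t$ and $\bO^\top\bq_t$ for all $t\le T+1$.
\item[(ii)] Call \emph{history} the data of $\bw$, $\cP$, $\cQ$, $\cE$, these iterates, and the restriction of $\bO$ to $\cE$. Given the history, $\bO$ is a uniformly distributed isometry from $\cE^\perp$ onto $(\bO\cE)^\perp$.
\item[(iii)] For all unit vectors $\be,\tilde\be\in\cP$, the empirical law of $(\bx_0,\be,\tilde\be)$ is at $\cW_2$ distance $o(1)$ from the law of $(X_0,Z,\tilde Z)$. Here $(Z,\tilde Z)$ is a centered Gaussian pair with unit variances and correlation $\ip\be{\tilde\be}$, independent of $X_0$. The same holds for $\cQ$, with $(\bs,\bw)$ and $(S,W)$ in place of $\bx_0$ and $X_0$.
\end{enumerate}
\end{lemma}

\emph{Proof.} Each product in \eqref{vamp} reveals one uniformly random direction; see Appendix~\ref{app:reveal}.

\paragraph{State evolution ---}
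Call $\bp$ \emph{typical} if it is within $o(1)$ of a vector of $\cP$ of norm $\sigma$. Call $\bq$ \emph{typical} if it is within $o(1)$ of a vector of $\cQ$ of norm $\rho$. By Lemma~\ref{lem:reveal}(iii), empirical averages over such vectors of continuous functions with at most quadratic growth converge to the corresponding expectations. So \eqref{moments} gives, for typical $\bp,\bq$ and all unit vectors $\be\in\cP$, $\be'\in\cQ$,
\begin{equation}\label{orth}
\begin{aligned}
\ip\be{\phi(\bp)}&=o(1), &\qquad \norm{\phi(\bp)}&=\rho+o(1),\\
\ip{\be'}{\psi(\bq)}&=o(1), &\qquad \norm{\psi(\bq)}&=\sigma+o(1).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:se}
The iterates $\bp_t$ and $\bq_t$ are typical for $t\le T+1$.
\end{lemma}

\begin{proof}
The vector $\bp_1$ is typical. Suppose that $\bp_t$ is. The vector $\bO^\top\bq_t=\phi(\bp_t)$ lies in $\cP\oplus\bO^\top\cQ$. By \eqref{orth}, its component in $\cP$ has norm $o(1)$ and its own norm is $\rho+o(1)$. Hence $\bq_t$ is typical. The same reasoning for $\bO\bp_{t+1}=\psi(\bq_t)\in\bO\cP\oplus\cQ$ shows that $\bp_{t+1}$ is typical.
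\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $\ell_1=\E f(\eta(Y))$, $\ell_2=\frac12\E(Sk(\rho Z)-W)^2$ and $\ell=\ell_1+\ell_2$. Put $R=\sqrt E+1$ and
\[
\cM_\eps=\{\bd:\ \norm\bd\le R,\ \cL(\bd)\le\ell+\eps\}.
\]

\begin{proposition}\label{prop}
For every $\nu\in(0,1)$ there are $\eps>0$ and $T$ such that, with overwhelming probability, $\cM_\eps$ is nonempty and each $\bd\in\cM_\eps$ satisfies $\norm{\bd-h(\bp)}\le\nu$ for some typical $\bp$.
\end{proposition}

\paragraph{The proposition implies the theorem ---}
For typical $\bp$, the empirical law of $(\bx_0,\bx_0+h(\bp))$ is within $o(1)$ of the law of $(X_0,\eta(Y))$, and $\norm{h(\bp)}=\sqrt E+o(1)$. The closed convex set $\{\cL\le\ell+\eps\}$ therefore meets the ball of radius $R$ but not its boundary. So it equals $\cM_\eps$ and is compact. Hence minimizers exist and all lie in $\cM_\eps$. Since $\nu$ is arbitrary, the Borel--Cantelli lemma gives (a) and (b).

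For the mean, pick $c$ with $f(c)<\infty$. As $\max_is_i^2\le CN$, we have $\cL(c\mathbf 1-\bx_0)\le CN+\norm\bw^2$. Under the two stated conditions we have, respectively, $f(x)\ge|x|/C-C$ and $\cL(\bd)\ge\norm\bd^2/C-C(1+\norm\bw^2)$. In both cases minimizers always exist and have norm at most $CN^{3/2}(1+\norm\bw^2)$. By Cauchy--Schwarz, the exceptional event does not contribute to the limit of the mean.

\medskip
We now prove Proposition~\ref{prop}.

\paragraph{Expansion of the cost ---}
By \eqref{gradients}, for all $\bd,\bp,\bq$,
\begin{align*}
\cL_1(\bd)&=\cL_1(h(\bp))+\ip{u(\bp)}{\bd-h(\bp)}+\cD_1(\bd,\bp),\\
\cL_2(\bO\bd)&=\cL_2(k(\bq))+\ip{v(\bq)}{\bO\bd-k(\bq)}+\cD_2(\bd,\bq),
\end{align*}
where $\cD_1(\bd,\bp)$ is an average of $N$ nonnegative terms and $\cD_2(\bd,\bq)=\frac12\norm{\bs(\bO\bd-k(\bq))}^2$. Let $\bp,\bq$ be typical. Then $\cL_1(h(\bp))=\ell_1+o(1)$ and $\cL_2(k(\bq))=\ell_2+o(1)$. Also, by \eqref{orth},
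\[
\ip{u(\bp)}{h(\bp)}+\ip{v(\bq)}{k(\bq)}=(b\sigma^2-a\rho^2)+(a\rho^2-b\sigma^2)+o(1)=o(1).
\]
Adding the two expansions gives
\begin{equation}\label{key}
\cL(\bd)=\ell+\cD_1(\bd,\bp)+\cD_2(\bd,\bq)+b\ip\bd{\br_1}+a\ip\bd{\br_2}+o(1),
\end{equation}
with residuals $\br_1=\bp-\bO^\top\psi(\bq)$ and $\br_2=\bO^\top\bq-\phi(\bp)$.

\paragraph{Averaging the iterates ---}
At $(\bp_t,\bq_t)$ the residuals are $\br_1=\bp_t-\bp_{t+1}$ and $\br_2=0$. They telescope, so the average of \eqref{key} over $t\le T$ gives, for $\norm\bd\le R$,
\begin{equation}\label{lower}
\cL(\bd)\ge\ell+\frac1T\sum_{t=1}^T\big[\cD_1(\bd,\bp_t)+\cD_2(\bd,\bq_t)\big]-\frac CT-o(1).
\end{equation}
Let $\bar{\mathbf h}$ and $\bar{\mathbf k}$ be the averages of $h(\bp_t)$ and $k(\bq_t)$ over $t\le T$. By convexity, $\cL_1(\bar{\mathbf h})\le\ell_1+o(1)$ and $\cL_2(\bar{\mathbf k})\le\ell_2+o(1)$. The differences $\bO h(\bp_t)-k(\bq_t)=\bO(\bp_t-\bp_{t+1})$ telescope too, so $\norm{\bO\bar{\mathbf h}-\bar{\mathbf k}}\le C/T$. If $\max_is_i$ stays bounded, $\bd=\bar{\mathbf h}$ therefore satisfies
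\begin{equation}\label{upper}
\cL(\bd)\le\ell+C/T+o(1),\qquad\norm\bd\le\sqrt E+C/T+o(1).
\end{equation}
Our hypotheses also allow $o(N)$ large singular values. A small correction of $\bar{\mathbf h}$ then gives \eqref{upper}; see Appendix~\ref{app:outliers}.

Given $\eps$, choose $T$ large. By \eqref{upper}, $\cM_\eps$ is nonempty. By \eqref{lower}, each $\bd\in\cM_\eps$ satisfies
\begin{equation}\label{small}
\cD_1(\bd,\bp_t)+\cD_2(\bd,\bq_t)\le2\eps\qquad\text{for some }t\le T.
\end{equation}
If $f$ is $\lambda_2$-strongly convex, then $\cD_1(\bd,\bp_t)\ge\frac{\lambda_2}2\norm{\bd-h(\bp_t)}^2$. \emph{This completes the proof for all strongly convex penalties.}

It also completes the proof for affine $f$. There $\phi$ is constant, so $k(\bq_t)=\bO h(\bp_{t+1})$ and $\cD_2(\bd,\bq_t)\ge\frac12\min_is_i^2\,\norm{\bd-h(\bp_{t+1})}^2$. In the two remaining steps $f$ is not affine, so $b>0$.

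\paragraph{Near-minimizers are close to the explored subspace ---}
Two random subspaces whose dimensions add up to at most $(1-\gamma)N$ make an angle bounded away from zero. We use this in the following form, where $\R^A$ denotes the vectors supported on $A$.

\begin{lemma}\label{lem:angle}
For $\gamma\in(0,1)$ there are $\theta,C>0$, depending only on $\gamma$, with the following property. Let the index sets $A,B$ be determined by the history, with $\#A+\#B\le(1-\gamma)N$. With overwhelming probability, for all $\bd$ and all index sets $A'$ with $\#A'\le\theta N$,
\[
\dist(\bd,\cE)\le C\dist(\bd,\cE+\R^{A\cup A'})+C\dist(\bO\bd,\bO\cE+\R^B).
\]
For deterministic $A,B$, the same holds with $\{0\}$ in place of $\cE$.
\end{lemma}

\emph{Proof.} See Appendix~\ref{app:angle}.

\medskip
The first replica equation supplies the dimension count. Since $1-aV=\E[b/(S^2+b)]>\Prob(S=0)$, we can fix $s_0,\gamma>0$ with
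\[
aV+\Prob(S\le s_0)<1-2\gamma .
\]
For a small $\delta>0$, measure the curvature of $f$ at $\eta(r)$ by
\[
\omega(r)=\min_{x=\pm\delta}\big\{f(\eta(r)+x)-f(\eta(r))-a(r-\eta(r))\,x\big\}\in[0,\infty].
\]
This function is lower semicontinuous. If $\omega(r)=0$, then $a(r-\eta(r))$ is a subgradient of $f$ all along a segment with endpoint $\eta(r)$. So $\eta$ has slope one on one side of $r$, and $\eta'(r)=1$ if it exists. Hence $\Prob(\omega(Y)=0)\le\E\,\eta'(Y)=aV$, and there is $\kappa>0$ with $\Prob(\omega(Y)\le\kappa)\le aV+\gamma$. By the portmanteau theorem for closed sets,
\[
A_t=\Big\{i:\ \omega\Big(x_{0,i}+\frac{p_{t,i}}{aV}\Big)\le\kappa\Big\}\qquad\text{and}\qquad B=\{i:\ s_i\le s_0\}
\]
satisfy $\#A_t+\#B\le(1-\gamma)N$ with overwhelming probability. We apply Lemma~\ref{lem:angle} to each of these $T$ pairs.

Take $\eps=\min(\delta^2,\theta\kappa/2)$. Let $\bd\in\cM_\eps$, let $t$ be as in \eqref{small}, and set $A'=\{i\notin A_t:|d_i-h(\bp_t)_i|>\delta\}$. By convexity, each index of $A'$ contributes at least $\kappa/N$ to $\cD_1(\bd,\bp_t)$, so $\#A'\le\theta N$. By construction, $\bd$ is within $\delta$ of $h(\bp_t)+\R^{A_t\cup A'}$. By the bound on $\cD_2$, the vector $\bO\bd$ is within $2\delta/s_0$ of $k(\bq_t)+\R^B$. Since $h(\bp_t)\in\cE$ and $k(\bq_t)\in\bO\cE$, the lemma yields
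\begin{equation}\label{close}
\dist(\bd,\cE)\le C\delta .
\end{equation}

\paragraph{Expanding around the components of a near-minimizer ---}
By \eqref{close} we can write
\[
\bd=\sigma'\be+\rho'\bO^\top\be'+\bd_\perp,\qquad\norm{\bd_\perp}\le C\delta,
\]
with unit vectors $\be\in\cP$, $\be'\in\cQ$ and with $\sigma',\rho'\in[0,R]$. We use \eqref{key} at the typical vectors $\bp=\sigma\be$ and $\bq=\rho\be'$. By \eqref{orth}, the cross terms $\ip{\bO^\top\be'}{\br_1}$ and $\ip\be{\br_2}$ are $o(1)$. So, for large $N$,
\[
\cD_1(\bd,\bp)+\cD_2(\bd,\bq)+b\sigma'\ip\be{\br_1}+a\rho'\ip{\bO^\top\be'}{\br_2}\le C\delta .
\]
Because $\norm{\psi(\bq)}=\sigma+o(1)$, Cauchy--Schwarz gives $\ip\be{\br_1}\ge-o(1)$, and expanding the square gives $\norm{\br_1}^2=2\sigma\ip\be{\br_1}+o(1)$. Likewise $\ip{\bO^\top\be'}{\br_2}\ge-o(1)$ and $\norm{\br_2}^2=2\rho\ip{\bO^\top\be'}{\br_2}+o(1)$. Therefore
\begin{equation}\label{four}
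\cD_1(\bd,\bp)+\cD_2(\bd,\bq)+\sigma'\norm{\br_1}^2+\rho'\norm{\br_2}^2\le C\delta .
\end{equation}

It remains to identify $\sigma'$ and $\rho'$. We have
\begin{equation}\label{difference}
\bO\bd-k(\bq)=\Big(\frac{\sigma'}\sigma-1\Big)\psi(\bq)+(\rho'-\rho)\be'+\bO\Big(\frac{\sigma'}\sigma\br_1+\bd_\perp\Big).
\end{equation}
Multiply entrywise by $\min(\bs,1)$. By \eqref{four}, the left side and the last term then have norm at most $C\sqrt\delta$. The Gram matrix of $\min(\bs,1)\psi(\bq)$ and $\min(\bs,1)\be'$ converges to that of $\min(S,1)\psi(\rho Z)$ and $\min(S,1)Z$. These two variables are linearly independent, because the first depends on $W$ while the second is nonzero and does not. Hence $|\sigma'-\sigma|+|\rho'-\rho|\le C\sqrt\delta$.

If $\rho=0$, then $\norm{\br_2}=o(1)$. Otherwise $\rho'\ge\rho/2$ for small $\delta$, and \eqref{four} gives $\norm{\br_2}\le C\sqrt\delta$. In both cases
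\[
\norm{\bd-h(\bp)}=\norm{(\sigma'-\sigma)\be+(\rho'-\rho)\bO^\top\be'+\br_2+\bd_\perp}\le C\sqrt\delta .
\]
Choosing $\delta$ small, then $\eps$, then $T$ proves Proposition~\ref{prop}, and with it Theorem~\ref{thm:main}. \qed

\section{A note on the noiseless case}\label{sec:noiseless}

Theorem~\ref{thm:main} remains true for $\Delta_0=0$ if the condition ``$f$ is affine'' is read as ``$b=0$''. The two are still equivalent when $\tau>0$. The noise was used only to obtain $\sigma>0$ and the linear independence after \eqref{difference}, and we now dispense with both.

Suppose that $\tau=0$. Then \eqref{replica} presupposes that $\eta'(X_0)$ exists almost surely. Here $\bp_1=0$ and $\norm{\psi(\bq_1)}=o(1)$, so $k(\bq_1)$ is within $o(1)$ of $\bO h(0)$, and \eqref{key} gives \eqref{small} with $t=1$. If $b=0$, the bound on $\cD_2$ concludes. If $b>0$, the set $A_1$ is deterministic. The proof of \eqref{close}, applied to $\bd-h(0)$ with $\{0\}$ in place of $\cE$, then gives $\norm{\bd-h(0)}\le C\delta$.

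Suppose that $\tau>0$ and $b>0$. Then $\rho>0$ by \eqref{moments}, and \eqref{four} holds. Put $\xi=\sigma'/\sigma-1$ and $\zeta=\rho'/\rho-1$. Take the inner product of \eqref{difference} with $v(\bq)=\bs^2k(\bq)$. The left side is at most $\norm{\bs k(\bq)}\sqrt{2\cD_2}$ in absolute value, so $|a\rho^2\zeta-b\sigma^2\xi|\le C\sqrt\delta$. As $\bd-h(\bp)$ is within $C\sqrt\delta$ of $\xi\bp+\zeta\phi(\bp)$, we get
\[
\norm{\bd-h(\bp)-\zeta\,(h(\bp)+c\,\bp)}\le C\sqrt\delta,\qquad c=\frac{a\rho^2-b\sigma^2}{b\sigma^2}=\frac{\E[S^2k(\rho Z)^2]}{b\sigma^2}>0 .
\]
The variable $h(\sigma Z)+c\sigma Z$ is strictly increasing in $Z$, so it has no atom. Thus all but $\gamma N/4$ entries of $h(\bp)+c\bp$ exceed a fixed positive constant in absolute value. Now fix $\delta_1>0$ and repeat the count of $A_t$ and $A'$, with $\bp$ and $\delta_1$ in place of $\bp_t$ and $\delta$. Since $\cD_1(\bd,\bp)\le C\delta$, for small $\delta$ at least $\gamma N/2$ entries of $\bd-h(\bp)$ are at most $\delta_1$ in absolute value. Restricting the last display to the indices with both properties gives $|\zeta|\le C(\delta_1+\sqrt\delta)$. Hence $\norm{\bd-h(\bp)}\le C(\delta_1+\sqrt\delta)$, which proves Proposition~\ref{prop}.

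\begin{thebibliography}{MRSY19}
\small
\bibitem[BC17]{BC} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.
\bibitem[BK23]{BK} P.~C. Bellec and T.~Koriyama. Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.
\bibitem[BM12]{BM} M.~Bayati and A.~Montanari. The LASSO risk for Gaussian matrices. \emph{IEEE Trans. Inf. Theory}, 58(4), 2012.
\bibitem[Bol14]{Bol} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 325, 2014.
\bibitem[CLO24]{CLO} B.~\c{C}akmak, Y.~M. Lu and M.~Opper. A convergence analysis of approximate message passing with non-separable functions and applications to multi-class classification. arXiv:2402.08676.
\bibitem[CSY+25]{CSYZZ} K.~Chen, D.~Sun, Y.~Yuan, G.~Zhang and X.~Zhao. Peaceman--Rachford splitting method converges ergodically for solving convex optimization problems. arXiv:2501.07807.
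\bibitem[DS01]{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[GAK20a]{GAK} C.~Gerbelot, A.~Abbara and F.~Krzakala. Asymptotic errors for convex penalized linear regression beyond Gaussian matrices. arXiv:2002.04372. Conference version in \emph{COLT}, PMLR 125:1682--1713, 2020.
\bibitem[GAK20b]{GAK2} C.~Gerbelot, A.~Abbara and F.~Krzakala. Asymptotic errors for teacher-student convex generalized linear models (or: how to prove Kabashima's replica formula). arXiv:2006.06581.
\bibitem[Gor85]{Gor} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50(4), 1985.
\bibitem[Kas77]{Kas} B.~S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 41, 1977.
\bibitem[Led01]{Led} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
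\bibitem[LS23]{LS} Y.~Li and P.~Sur. Spectrum-aware debiasing: a modern inference framework with applications to principal components regression. arXiv:2309.07810.
\bibitem[Lu21]{Lu} Y.~M. Lu. Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles. arXiv:2101.07464.
\bibitem[MP17]{MP} J.~Ma and L.~Ping. Orthogonal AMP. \emph{IEEE Access}, 5, 2017.
\bibitem[MRSY19]{MRSY} A.~Montanari, F.~Ruan, Y.~Sohn and J.~Yan. The generalization error of max-margin linear classifiers. arXiv:1911.01544.
\bibitem[RSF19]{RSF} S.~Rangan, P.~Schniter and A.~K. Fletcher. Vector approximate message passing. \emph{IEEE Trans. Inf. Theory}, 65(10), 2019.
\bibitem[Tak20]{Tak} K.~Takeuchi. Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements. \emph{IEEE Trans. Inf. Theory}, 66(1), 2020.
\bibitem[TYR26]{TYR} B.~Tan, A.~Yang and C.~Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.
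\bibitem[Vil09]{Vil} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem[VKC16]{VKC} M.~Vehkaper\"a, Y.~Kabashima and S.~Chatterjee. Analysis of regularized LS reconstruction and random matrix ensembles in compressed sensing. \emph{IEEE Trans. Inf. Theory}, 62(4), 2016.
\end{thebibliography}

\appendix

\section{Standard facts}\label{app:facts}

\paragraph{Properties of the proximal operator ---}
See \cite{BC}. We have $x=\eta(r)$ if and only if $a(r-x)\in\partial f(x)$. The map $\eta$ is nondecreasing and $1$-Lipschitz. It is constant exactly when $f$ is finite at a single point, and $\eta'=1$ almost everywhere exactly when $f$ is affine. The Moreau envelope $f(\eta(r))+\frac a2(r-\eta(r))^2$ has a Lipschitz derivative, so $f\circ\eta$ is continuous with at most quadratic growth.

\paragraph{Convergence of vector sequences ---}
Convergence in $\cW_2$ is equivalent to weak convergence together with convergence of second moments. It is also equivalent to convergence of the integrals of all continuous functions with at most quadratic growth \cite[Definition 6.8 and Theorem 6.9]{Vil}. It therefore coincides with the pseudo-Lipschitz notion used in \cite{GAK}.

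The limit laws in Lemma~\ref{lem:reveal}(iii) form a compact family, indexed by a correlation, so these integrals converge uniformly there. The test functions we use have the required growth. Indeed, $h$ is Lipschitz in $(x_0,p)$, while $k(q)$ and $sk(q)-w$ are linear in $(w,q)$ with coefficients that are bounded and continuous in $s$. When $b=0$, this uses the lower bound on the $s_i$.

\paragraph{Gaussian estimates ---}
A $1$-Lipschitz function of a standard Gaussian vector exceeds its median by $r$ with probability at most $e^{-r^2/2}$ \cite{Led}. For $m\le n$, all singular values of a standard Gaussian $n\times m$ matrix lie in $[\sqrt n-\sqrt m-r,\sqrt n+\sqrt m+r]$ with probability at least $1-2e^{-r^2/2}$ \cite[Theorem II.13]{DS}.

\section{Main lemmas}

\subsection{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

Since $S$ is not almost surely zero, $aV=1-bV=\E[S^2/(S^2+b)]>0$. Gaussian integration by parts gives $\E[Zh(\sigma Z)]=\sqrt\tau\,\E\,\eta'(Y)$. So \eqref{replica} yields $\E[Zh(\sigma Z)]=\sigma$ and $\E\,h(\sigma Z)^2=E$. These are the two identities for $\phi$, with $\rho^2=E-\sigma^2\ge0$.

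The definition of $V$ gives $\E[Zk(\rho Z)]=\rho$, that is, $\E[Z\psi(\rho Z)]=0$. Let $V_2=\E(S^2+b)^{-2}$. Differentiating \eqref{rtransform} gives $\RC'(-V)=V^{-2}-V_2^{-1}$. With $\rho^2=E-\sigma^2$ and the definition of $\tau$, we find
\[
\E\,\psi(\rho Z)^2-\sigma^2=\Delta_0(V-bV_2)+\rho^2\frac{V_2}{V^2}-E=\frac{V_2}{V^2}\big(a^2V^2\tau-\sigma^2\big).
\]
This vanishes because $\sigma=aV\sqrt\tau$. For $\sigma>0$ all these steps can be reversed, which proves the converse.

The variable $\psi(\rho Z)$ contains the term $SW/(S^2+b)$, so $\sigma>0$. Then $Y$ has a positive density. Hence $bV=1-\E\,\eta'(Y)$ is nonnegative, and vanishes exactly when $f$ is affine. \qed

\subsection{Proof of Lemma~\ref{lem:reveal}}\label{app:reveal}

Draw $\bw$, and then sample $\bO$ while computing \eqref{vamp}. Suppose that $\bO$ is known on a subspace $\cE_0$, initially $\{0\}$, and is conditionally uniform among its orthogonal extensions. To compute a product $\bO\bz$, choose from the past a unit vector $\mathbf n\perp\cE_0$ with $\bz\in\cE_0+\R\mathbf n$. If $\bz\in\cE_0$, any unit $\mathbf n\perp\cE_0$ will do. By invariance of the Haar measure, $\bO\mathbf n$ is uniform on the unit sphere of $(\bO\cE_0)^\perp$, and given $\bO\mathbf n$ the matrix is again uniform among its extensions. We may thus take for $\bO\mathbf n$ the normalized projection onto $(\bO\cE_0)^\perp$ of a fresh standard Gaussian vector. Products with $\bO^\top$ are treated symmetrically.

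Let $\be_t$ and $\be_t'$ be the unit vectors drawn when computing $\bp_t$ and $\bq_t$, and let $\bg_t,\bg_t'$ be the Gaussian vectors used. Let $\cP$ and $\cQ$ be the spans of the $\be_t$ and of the $\be'_t$, for $t\le T+1$. The vectors $\be_t,\bO^\top\be_t'$ form an orthonormal basis of $\cE$, and (i) and (ii) hold by construction.

Each projection removes at most $2T+2$ previously chosen dimensions, so $\norm{\be_t-\bg_t}=o(1)$. Consider the $\cW_2$ distance between the empirical law of $(\bx_0,\bg_1,\dots,\bg_{T+1})$ and $\mathrm{Law}(X_0)\otimes\mathcal N(0,\mathrm{Id})$. It tends to zero in probability by the law of large numbers. It is also an $N^{-1/2}$-Lipschitz function of the Gaussian entries, so it exceeds its median by $N^{-1/4}$ with probability at most $e^{-\sqrt N/2}$. Hence it is $o(1)$, and it remains so when each $\bg_t$ is replaced by $\be_t$. Forming two linear combinations with unit coefficient vectors is a $\sqrt2$-Lipschitz operation, which gives (iii) for $\cP$. The argument for $\cQ$ is the same, with $\bw$ counted among the Gaussian entries. \qed

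\subsection{Proof of Lemma~\ref{lem:angle}}\label{app:angle}

Condition on the history, take $\theta\le\gamma/2$, and fix $A'$. Let $\mathcal A$ be the projection of $\R^{A\cup A'}$ onto $\cE^\perp$, and $\mathcal B$ that of $\R^B$ onto $(\bO\cE)^\perp$. Put $n=\dim\cE^\perp$, $m=\dim\mathcal A$ and $l=n-\dim\mathcal B$. For large $N$ we have $l-m\ge\gamma N/3$, hence $\sqrt l-\sqrt m\ge\gamma\sqrt N/6$.

By Lemma~\ref{lem:reveal}(ii), $\bO\mathcal A$ is distributed in $(\bO\cE)^\perp$ as the range of a standard Gaussian $n\times m$ matrix $\Gamma$. The component of $\Gamma$ orthogonal to $\mathcal B$ is a standard Gaussian $l\times m$ matrix $\Gamma'$. Except with probability $4e^{-\gamma^2N/288}$, the singular values of $\Gamma'$ are at least $\gamma\sqrt N/12$ and those of $\Gamma$ are at most $3\sqrt N$. In that case
\[
\dist(\bO\bz,\mathcal B)\ge\frac\gamma{36}\norm\bz\qquad\text{for all }\bz\in\mathcal A .
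\]
There are at most $(e/\theta)^{\theta N}$ sets $A'$, so for small $\theta$ this holds for all of them with overwhelming probability.

Let $\delta_1,\delta_2$ be the two distances on the right side of the lemma, and let $\bz$ be the projection of $\bd$ onto $\mathcal A$. The projection of $\bd$ onto $\cE^\perp$ is at distance $\delta_1$ from $\bz$, and its image under $\bO$ is at distance $\delta_2$ from $\mathcal B$. Therefore $\dist(\bd,\cE)\le\delta_1+\norm\bz\le\delta_1+\frac{36}\gamma(\delta_1+\delta_2)$. The version with $\{0\}$ has the same proof, without conditioning. \qed

\section{Outlying singular values}\label{app:outliers}

We prove \eqref{upper} without a bound on $\max_is_i$. The set $J=\{i:s_i>1+\max\supp S\}$ has $o(N)$ elements. We write $\bz_J$ for the projection of $\bz$ onto $\R^J$. Since $\E\,\eta'(Y)>0$, the domain of $f$ has an interior point $c$. Put
\[
\bd_0=(1-1/T)\,\bar{\mathbf h}+(c\mathbf 1-\bx_0)/T .
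\]
The vector $\bO\bar{\mathbf h}$ is a fixed linear combination of $\mathbf 1$, the $\bq_t$ and the $\psi(\bq_t)$. The squared entries of these vectors, and of $\bw$, are uniformly integrable by $\cW_2$ convergence. The vector $\bO(c\mathbf 1-\bx_0)$ is uniform on a sphere of bounded radius. Hence $\norm{(\bO\bd_0)_J}=o(1)$ and $\norm{\bw_J}=o(1)$.

Let $\bz\in\bO^\top\R^J$. Apply Lemma~\ref{lem:angle} with $\{0\}$ in place of $\cE$, with $A=\emptyset$ and $B=J$, and with $A'$ indexing the $\lfloor\theta N\rfloor$ largest values of $|z_i|$. All other entries are at most $\sum_i|z_i|/(\theta N)$, so we obtain Kashin's inequality \cite{Kas}, $\norm\bz\le\frac CN\sum_i|z_i|$. Thus $|\ip{\bd_0}\bz|\le o(1)\,\frac1N\sum_i|z_i|$ on $\bO^\top\R^J$. By the Hahn--Banach theorem, there is $\boldsymbol\xi$ with $\max_i|\xi_i|=o(1)$ such that $\bd=\bd_0-\boldsymbol\xi$ satisfies $(\bO\bd)_J=0$.

Now $\bx_0+\bd=(1-1/T)(\bx_0+\bar{\mathbf h})+(c\mathbf 1-T\boldsymbol\xi)/T$, and $f$ is continuous at $c$. By convexity, $\cL_1(\bd)\le\ell_1+C/T+o(1)$. The indices in $J$ contribute $\frac12\norm{\bw_J}^2=o(1)$ to $\cL_2(\bO\bd)$. Outside $J$ the singular values are bounded, and $\norm{\bO\bd-\bar{\mathbf k}}\le C/T+o(1)$. So $\cL_2(\bO\bd)\le\ell_2+C/T+o(1)$. Finally $\norm{\bd-\bar{\mathbf h}}\le C/T+o(1)$, and \eqref{upper} follows. \qed

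\section{Proof of Theorem~\ref{thm:existence}}\label{app:existence}

We work in the space $L^2$ of functions of $(X_0,S,W,Z)$, with norm $\norm\cdot$, and write $H^\perp=H-\E[ZH]\,Z$. For a pair $(H,K)$ put $\sigma=\E[ZH]$ and $\rho=\E[ZK]$. We minimize the convex, lower semicontinuous functional
\[
\mathcal J(H,K)=\E f(X_0+H)+\tfrac12\E(SK-W)^2\qquad\text{subject to}\quad\norm{H^\perp}\le\rho,\quad\norm{K^\perp}\le\sigma .
\]
The constraint set is a product of two Lorentz cones, so it is closed, convex and self-dual.

\paragraph{A minimizer exists ---}
Since $f$ has a unique minimizer, $f(x)\ge|x|/C-C$. So $\E|H_n|$ and $\norm{SK_n}$ are bounded along a minimizing sequence. Suppose that $\sigma_n+\rho_n\to\infty$ along a subsequence. Then $(H_n,K_n)/(\sigma_n+\rho_n)$ has a weak limit point in the cone with $\sigma+\rho=1$, $H=0$ and $SK=0$. This forces $\sigma=0$, $K=Z$ and $S=0$, a contradiction. The sequence is therefore bounded, and a weak limit point $(H,K)$ is a minimizer.

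\paragraph{Optimality conditions ---}
For large $r$, the pair $(\prox_f(Z)-X_0,rZ)$ is interior to the cone and has finite cost. The subdifferential sum rule therefore applies to $\mathcal J$ and the indicator of the cone, and the subdifferential of $\mathcal J$ is computed pointwise \cite[Chapter 16]{BC}. We obtain $U\in\partial f(X_0+H)$ and $G=S(SK-W)$ such that $(U,G)$ lies in the cone and is orthogonal to $(H,K)$. With $\hat\sigma=\E[ZU]$ and $\hat\rho=\E[ZG]$, this means
\[
\norm{U^\perp}\le\hat\rho,\qquad\norm{G^\perp}\le\hat\sigma,\qquad\E[H^\perp U^\perp]=-\rho\hat\rho,\qquad\E[K^\perp G^\perp]=-\sigma\hat\sigma .
\]
These are equality cases of Cauchy--Schwarz. In particular, whenever $\hat\rho=a\rho$ for some $a>0$, we have $\norm{H^\perp}=\rho$ and $U^\perp=-aH^\perp$ (if $\rho=0$, both sides vanish). Then $U+aH=(\hat\sigma+a\sigma)Z$, that is,
\begin{equation}\label{H}
X_0+H=\prox_{f/a}\big(X_0+(\sigma+\hat\sigma/a)Z\big).
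\end{equation}

\paragraph{Identification with a fixed point ---}
If $\sigma=0$, then $K=\rho Z$ and $G=\rho S^2Z-SW$. So $\hat\rho=\rho\,\E S^2$ and $\hat\sigma\ge\norm{G^\perp}>0$. The proximal map is nondecreasing and not constant, so \eqref{H} gives $\E[ZH]>0$, a contradiction. Hence $\sigma>0$.

Put $b=\hat\sigma/\sigma\ge0$. Then $G^\perp=-bK^\perp$, which reads
\[
(S^2+b)K=SW+(\hat\rho+b\rho)Z .
\]
If $b=0$, then $\hat\rho>0$: otherwise $U=0$, so $X_0+H$ is the minimizer of $f$ and $\sigma=0$. The display then forces $S>0$ almost surely. In all cases we may divide by $S^2+b$ and take the inner product with $Z$. This gives $\rho=(\hat\rho+b\rho)V$ with $V=\E(S^2+b)^{-1}<\infty$.

Thus $\hat\rho=a\rho$ with $a=1/V-b>0$. Consequently $K=k(\rho Z)$, $\norm{H^\perp}=\rho$, and $H=h(\sigma Z)$ by \eqref{H}. Integration by parts in $\sigma=\E[ZH]$ gives $aV=\E\,\eta'(X_0+\sigma Z/(aV))$, which is less than one because $f$ is not affine. So $b>0$, hence $\hat\sigma>0$ and $\norm{K^\perp}=\sigma$. Since $H^\perp=\phi(\sigma Z)$ and $K^\perp=\psi(\rho Z)$, the identities \eqref{moments} hold, and Lemma~\ref{lem:moments} provides a fixed point. \qed

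\end{document}
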